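# The Time and Energy Price of Synchronization under Local Linear Inverter Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic droop control (iDroop) can drive the synchronization cost of a power network to zero without changing the steady-state effort share. We determine the price of this limit for a fixed linearized lossless network with prescribed droop gains and local, finite-order, linear time-invariant controllers. Let $T$ bound the response time of the system frequency, measured by its normalized integral squared error. As $T\to\infty$, the least worst-case inertia-weighted synchronization cost is asymptotic to $4\ln^2T/(\pi^2\lambda^2T)$, where $\lambda$ is the scaled algebraic connectivity. Generators and controllers may be heterogeneous, and the optimum is approached without a frequency Nadir. Nadir-free designs obey a corresponding sharp law for the extra energy that the inverters deliver. Plug-and-play controllers, which remain stable for every line strength, cannot do better than order $T^{-1/2}$. For proportional generators and controllers, we show that optimally tuned iDroop is asymptotically within a factor of two of every plug-and-play design, and that the best passive designs improve on it by exactly the factor $(5/4)^{3/2}$.

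## I. Introduction

Inverters can implement frequency control laws that synchronous machines cannot. Jiang, Pates, and Mallada [1] demonstrated this freedom using the synchronization cost of [2], the squared $\mathcal L_2$ distance between the bus frequencies and the system frequency after a step disturbance. At a fixed steady-state effort share, droop control and virtual inertia leave this cost above a positive floor. Their first-order controller, iDroop, makes it arbitrarily small [1, Thm. 8]. They caution that this tuning may respond slowly, and they use a different tuning to remove the Nadir [1, Thm. 9]. This leaves open whether the slow response is a defect of iDroop, and how much a better controller could gain.

Later work has mainly developed particular controller families. Frequency shaping and its storage requirements are studied in [3], and its damping ratio and decay rate in [4]. Designs whose stability does not depend on the network are given in [5]. Known limits on local feedback [6], [7] concern the growth of variance with network size. A recent Bode-type law [8] bounds synchronization activity from below in terms of the right-half-plane zeros of the response, and that bound vanishes when there are none. To our knowledge, no earlier result bounds the synchronization cost over all local linear controllers in terms of response time or energy.

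In this paper we find the sharp asymptotic trade-off for the linear model of [1], with the network and droop gains fixed. Write $J$ for the worst-case synchronization cost, $T$ for the allowed response time, and $D$ for the total steady-state frequency response. More precisely:

- Over all local rational controllers, the optimal cost is asymptotic to $4\ln^2T/(\pi^2\lambda^2T)$. No proportionality assumption is needed. The optimum is approached by stable controllers that also eliminate the Nadir (Theorems 1 and 5).
- Among Nadir-free designs with extra inverter energy at most $E$, the optimal cost is asymptotic to an explicit multiple of $\ln^2E/E$ (Corollary 1).
- Plug-and-play designs have cost at least of order $T^{-1/2}$ (Theorem 2). Thus, for large $T$, nearly optimal designs are only conditionally stable.
- Under proportionality, the optimal value of $D\lambda^3TJ^2$ tends to $1/2$ for iDroop and to $32/125$ for passive designs. For plug-and-play designs it is at least $1/8$ once $T\ge8D/\lambda$ (Theorems 2–4).

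Several classical ideas enter the proofs. The advantage of conditionally stable loops goes back to Bode [9]. The use of his integral to price disturbance rejection is familiar from control over noisy channels [10], [11], and Lemma 2 is of that kind. Our construction uses Kalman's return difference inequality [12]. The parabolic profile in the passive case is the extremal of Hodges and Lehmann [13] and Epanechnikov [14].

Section II describes the model and metrics. Section III proves the general lower bound. Section IV treats plug-and-play designs, and Section V constructs the optimal controllers. Section VI evaluates one bound numerically, and Section VII concludes.

## II. Preliminaries

### A. Power System Model

We use the model of [1] in its step input scenario, which has no turbine deadband. The network is connected, has $n\ge2$ buses, and has a weighted Laplacian $L_{\rm B}$. Starting from rest, a step disturbance $u_0\in\mathbb R^n$ drives

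$$
\begin{aligned}
m_i\dot\omega_i&=-d_i\omega_i+q_{{\rm r},i}+q_{{\rm t},i}-(L_{\rm B}\theta)_i+u_{0,i},\\
\tau_i\dot q_{{\rm t},i}&=-r_{{\rm t},i}^{-1}\omega_i-q_{{\rm t},i},\qquad \dot\theta_i=\omega_i,
\end{aligned}\tag{1}
$$

where all parameters are positive. The inverter at bus $i$ applies $\hat q_{{\rm r},i}=\hat c_i(s)\hat\omega_i$, with hats denoting Laplace transforms. Put

$$
\hat g_i(s)^{-1}:=m_is+d_i+\frac{r_{{\rm t},i}^{-1}}{\tau_is+1},\qquad z_i:=\hat g_i^{-1}-\hat c_i .
$$

We fix inverter droop coefficients $r_{{\rm r},i}>0$. A *design* is a choice of proper real rational functions $\hat c_i$ with $\hat c_i(0)=-r_{{\rm r},i}^{-1}$ for which the transfer matrix from power disturbances to $\omega$ is stable. The controllers we construct are themselves stable, so their closed loops are internally stable up to a common angle shift.

The following quantities do not depend on the design:

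$$
m:=\sum_i m_i,\quad f_i:=\frac{m_i}m,\quad D_i:=z_i(0),\quad D:=\sum_iD_i,\quad \gamma:=\min_i\sqrt{f_i}.
$$

Neither does the effort share $\mathrm{ES}=\sum_ir_{{\rm r},i}^{-1}/D<1$. Let $F:=\operatorname{diag}(f_i)$. The matrix $L_{\rm F}:=F^{-1/2}L_{\rm B}F^{-1/2}$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1=F^{1/2}\mathbb 1,v_2,\dots,v_n$. We write $\lambda:=\lambda_2$ and $\rho_k:=\lambda_k/\lambda$.

A design is *plug-and-play* if

$$
sz_i(s)+\ell\ne0\qquad\text{for all } i,\ \ell>0,\ \operatorname{Re}s>0. \tag{2}
$$

This is a weak requirement, since it is already necessary for two copies of bus $i$ to be stable over a line of arbitrary strength. A design is *passive* if every $z_i$ is positive real. Passive designs satisfy (2).

### B. Performance Metrics

The system frequency is $\bar\omega:=\sum_if_i\omega_i$, and $\tilde\omega:=\omega-\bar\omega\mathbb 1$.

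*1) Synchronization Cost:* We take the worst case over disturbances,

$$
J:=\max\Big\{\sum_if_i\int_0^\infty\tilde\omega_i^2\,dt\ :\ \sum_i u_{0,i}^2/f_i\le1\Big\}.
$$

The unweighted cost of [1], maximized over unit vectors $u_0$, lies between $J/\max_if_i^2$ and $J/\min_if_i^2$.

*2) Response Time:* For the unit imbalance $u_0=f$, let $y:=D\bar\omega$ and $e:=1-y$, so that $e(0)=1$ and $e(\infty)=0$. The response time and the mean delay are

$$
T_{\rm r}:=\int_0^\infty e^2\,dt,\qquad T_{\rm d}:=\int_0^\infty e\,dt .
$$

*3) Nadir:* A design is *Nadir-free* if $|\bar\omega(t)|\le1/D$ for all $t$ after a unit step at any one bus. By superposition, this gives $0\le e\le2$ and hence $T_{\rm r}\le2T_{\rm d}$.

*4) Extra Energy:* For $u_0=f$, let $E_{\rm r}:=\int_0^\infty(-\sum_iq_{{\rm r},i}-\mathrm{ES})\,dt$. By linearity, this is the energy that the inverters deliver beyond their steady-state share after the unit loss of generation $u_0=-f$.

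Our main object is $J^\star(T):=\inf\{J:T_{\rm r}\le T\}$. In all limits the generators, network, and droop gains are fixed. The letters $c,C$ denote positive constants independent of the parameter that tends to its limit. We write $\|\cdot\|_2$ for the $\mathcal H_2$ norm, $\eta$ for the frequency variable, and $\mathrm e$ for Euler's number.

## III. Results

This section relates energy to delay and proves a lower bound that holds for every design.

### A. Modal Description

Define

$$
\Xi:=\operatorname{diag}(\xi_i),\quad \xi_i:=sz_i/f_i,\quad H:=(\Xi+L_{\rm F})^{-1},\quad P:=I-v_1v_1^T .
$$

Then $F^{1/2}\hat\omega=HF^{-1/2}u_0$, so

$$
J=\max_{u\in\mathbb R^n,\ |u|=1}\|PHu\|_2^2,\qquad \hat y=D\,v_1^THv_1. \tag{3}
$$

The matrix $H$ is symmetric and is $O(s^{-2})$ at infinity. A Schur complement gives $H=v_1v_1^T/(Ds)+O(1)$ at the origin. Hence $PH$ and $\hat e$ are stable.

The next assumption, taken from [1], is used only where stated.

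**Assumption 1 (Proportionality).** *For all $i$, $\hat g_i=\hat g_{\rm o}/f_i$ and $\hat c_i=f_i\hat c_{\rm o}$.*

Under Assumption 1, with $z:=\hat g_{\rm o}^{-1}-\hat c_{\rm o}$, equation (3) becomes

$$
J=\max_{k\ge2}\|h_k\|_2^2,\qquad h_k:=\frac1{sz+\lambda_k},\qquad \hat y=\frac D{sz}. \tag{4}
$$

In general, the mismatch between droop and inertia is recorded by the unique vector $\phi$ with

$$
(L_{\rm B}\phi)_i=Df_i-D_i,\qquad f^T\phi=0. \tag{5}
$$

**Lemma 1 (Energy and delay).** *Every design satisfies $E_{\rm r}=(1-\mathrm{ES})T_{\rm d}+E_0$, where $E_0$ does not depend on the design.*

*Proof.* Let $b_i:=d_i+r_{{\rm t},i}^{-1}$, so that $\sum_ib_i/D=1-\mathrm{ES}$. Summing (1) with $u_0=f$ gives

$$
-\sum_iq_{{\rm r},i}-\mathrm{ES}=\sum_ib_i\Big(\frac eD-\tilde\omega_i\Big)-m\dot{\bar\omega}-\sum_i\tau_i\dot q_{{\rm t},i}.
$$

The steady-state power balance gives $\int_0^\infty\tilde\omega\,dt=\phi/D$. Integration yields the claim with $DE_0=\sum_i(\tau_ir_{{\rm t},i}^{-1}-b_i\phi_i)-m$. ∎

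### B. A Lower Bound for Every Design

We bound one logarithmic integral of $\hat y$ in two ways. The synchronization cost bounds it from above, and causality bounds it from below.

**Lemma 2 (Cost of small sensitivity).** *Let $W$ be stable and real rational with $W=O(s^{-2})$ at infinity, and let $S:=1-W$. Then*

$$
\frac1\pi\int_{\mathbb R}\ln^+\frac1{\sqrt{\mathrm e}\,|S(j\eta)|}\,d\eta\le\|W\|_2^2 .
$$

*Proof.* Cauchy's theorem gives $\int\operatorname{Re}W\,d\eta=0$. By Bode's integral [9], [15], $\int\ln|S|\,d\eta$ is $2\pi$ times the sum of the real parts of the right-half-plane zeros of $S$, so it is nonnegative. Therefore

$$
2\pi\|W\|_2^2=\int(|S|^2-1)\,d\eta\ge\int(|S|^2-1-\ln|S|^2)\,d\eta .
$$

The last integrand is at least $\max\{0,-1-\ln|S|^2\}$. ∎

**Lemma 3 (Bandwidth of a timely response).** *Fix $\beta>0$. Suppose that a design has $T_{\rm r}\le T$, or is Nadir-free with $T_{\rm d}\le T$. Then, uniformly over such designs as $T\to\infty$,*

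$$
\frac1\pi\int_{\mathbb R}\ln^+\big(\beta|\hat y(j\eta)|\big)\,d\eta\ge\Big(\frac4{\pi^2}-o(1)\Big)\frac{\ln^2T}T .
$$

*Proof.* Replace $y(t)$ by $y(Tt)$. Then either $\int e^2\le1$, or $0\le e\le2$ and $\int e\le1$. Set

$$
N:=\ln(\beta T),\qquad g(\eta):=\ln^+\big(\mathrm e^N|\hat y(j\eta)|\big),\qquad \Omega:=\frac1{2N}\int_{\mathbb R}g\,d\eta .
$$

The left side of the claim equals $2N\Omega/(\pi T)$. It suffices to show that $\Omega\ge(2/\pi-o(1))N$.

We first bound $\hat y$ on a vertical line. We have $g\le\min\{g,N\}+\ln^+|\hat y|$. Since $\hat y=1/s-\hat e$ and $\ln^+(2x)\le x^2$,

$$
\int\ln^+|\hat y|\,d\eta\le\int\ln^+(2/|\eta|)\,d\eta+\int|\hat e|^2d\eta\le4+4\pi .
$$

The function $\hat y$ has no poles in $\operatorname{Re}s>0$, so there $N+\ln|\hat y|$ is at most the Poisson integral of $g$. Among functions with values in $[0,N]$ and integral at most $2N\Omega$, the Poisson integral is largest for $N$ times the indicator of a centered interval of length $2\Omega$. Thus, for $\sigma\ge1$,

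$$
\sup_\eta\ln|\hat y(\sigma+j\eta)|\le6-\frac{2N}\pi\arctan\frac\sigma\Omega. \tag{6}
$$

Next fix $t_0>1$ and a smooth $\chi$, compactly supported in $(0,t_0)$, with $0\le\chi\le1$ and $\int\chi>1$. In both cases $\int\chi e\le(\int\chi)^{1/2}$, so $\int\chi y\ge c>0$. Two integrations by parts show that the Fourier transform of $\chi(t)\mathrm e^{\sigma t}$ has $\mathcal L_1$ norm at most $C\mathrm e^{\sigma t_0}$. The powers of $\sigma$ are absorbed because the support ends before $t_0$. Parseval's identity now gives

$$
c\le\int(\chi\mathrm e^{\sigma t})(y\mathrm e^{-\sigma t})\,dt\le C\mathrm e^{\sigma t_0}\sup_\eta|\hat y(\sigma+j\eta)| .
$$

Together with (6), this implies $(2N/\pi)\arctan(\sigma/\Omega)\le\sigma t_0+C$. Taking $\sigma=\sqrt N$ yields $\Omega\ge(1-o(1))\,2N/(\pi t_0)$. Finally, let $t_0\downarrow1$. ∎

Under Assumption 1, the two lemmas combine directly, because $\lambda\hat y/D$ is the loop gain of the second mode. The next proof shows that it is enough for $\Xi$ to be diagonal.

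**Theorem 1 (Universal lower bound).** *Suppose that a design has $T_{\rm r}\le T$, or is Nadir-free with $T_{\rm d}\le T$. Then, uniformly over such designs as $T\to\infty$,*

$$
J\ge\Big(\frac4{\pi^2}-o(1)\Big)\frac{\ln^2T}{\lambda^2T}.
$$

*Proof.* Write $H=(\hat y/D)v_1v_1^T+\Gamma$, where $\Gamma=PH+v_1v_1^THP$. Let $\varrho(\eta)$ be $\lambda_n$ times the Frobenius norm of $\Gamma(j\eta)$. By (3) and the symmetry of $H$,

$$
\frac1{2\pi}\int\varrho^2\,d\eta\le(n+1)\lambda_n^2J .
$$

Let $W:=\lambda v_2^THv_2$ and $S:=1-W$, so that $\|W\|_2^2\le\lambda^2J$. The identity $(\Xi+L_{\rm F})H=I$ gives

$$
S=v_2^T\Xi\Gamma v_2,\qquad (\hat y/D)\,\Xi v_1=v_1-(\Xi+L_{\rm F})\Gamma v_1 .
$$

Since $\Xi$ is diagonal, $|\Xi v_1|\ge\gamma\|\Xi\|$, where $\|\Xi\|=\max_i|\xi_i|$. Hence, almost everywhere on the imaginary axis,

$$
|S|\le\frac{\|\Xi\|\varrho}{\lambda_n},\qquad \frac{\gamma|\hat y|\,\|\Xi\|}D\le1+\varrho+\frac{\|\Xi\|\varrho}{\lambda_n}.
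$$

Eliminate $\|\Xi\|$. For any $\epsilon\in(0,1]$,

$$
\frac{\gamma\lambda_n|\hat y|}D\le\varrho+\frac{\varrho(1+\varrho)}{|S|}\le\frac{\mathrm e^{2\epsilon\varrho^2}}\epsilon\max\Big\{1,\frac1{|S|}\Big\},
$$

where we used $2\varrho+\varrho^2\le1+2\varrho^2\le\epsilon^{-1}\mathrm e^{2\epsilon\varrho^2}$. Put $\beta:=\epsilon\gamma\lambda_n/(\sqrt{\mathrm e}D)$. Taking logarithms and applying Lemma 2, we obtain

$$
\frac1\pi\int\ln^+(\beta|\hat y|)\,d\eta\le\big(\lambda^2+4\epsilon(n+1)\lambda_n^2\big)J .
$$

Apply Lemma 3 and then let $\epsilon\downarrow0$. ∎

**Remark 1 (Role of locality).** Communication removes the trade-off. For proportional generators, the tuning of [1, Thm. 9] gives $z=ms+D$. Adding the nonlocal feedback $-gL_{\rm B}\omega$ leaves $y$ unchanged and gives $J=1/[2\lambda(D+g\lambda)]$, which vanishes as $g\to\infty$.

## IV. The Limits of Plug-and-Play Control

We now show that condition (2) forces a much slower rate than Theorem 1 allows, and we locate iDroop within this class. We repeatedly use the Cauchy–Schwarz bound

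$$
2\sigma|G(\sigma)|^2\le\|G\|_2^2,\qquad G\in\mathcal H_2,\ \sigma>0. \tag{7}
$$

### A. A Square-Root Barrier

**Theorem 2 (Plug-and-play lower bound).** *Every plug-and-play design with $T_{\rm r}\le T$ satisfies $J\ge(\gamma-o(1))(8D\lambda^3T)^{-1/2}$, uniformly as $T\to\infty$. If in addition Assumption 1 holds and $T\ge8D/\lambda$, then*

$$
J\ge(8D\lambda^3T)^{-1/2}.
$$

*Proof.* By (2) and the open mapping theorem, $\xi_i$ has no zeros or poles in $\operatorname{Re}s>0$ and omits $(-\infty,0]$ there. Its principal square root is therefore positive real. By the Herglotz representation, $\sqrt{\xi_i(\sigma)}/\sigma$ is positive and nonincreasing for $\sigma>0$.

At $\sigma_0:=8/(9T)$, inequality (7) gives

$$
\hat y(\sigma_0)\ge1/\sigma_0-\sqrt{T/(2\sigma_0)}=3T/8 .
$$

Under Assumption 1, $\xi_i=D/\hat y$. Monotonicity then gives

$$
\|\Xi(\sigma)\|\le M\sigma^2\qquad(\sigma\ge\sigma_0) \tag{8}
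$$

with $M=27DT/8$.

In general, choose $i$ with $\xi_i(\sigma_0)=\|\Xi(\sigma_0)\|$. At $\sigma_0$ we have $\hat y/D=\max_w\{2v_1^Tw-w^T(\Xi+L_{\rm F})w\}$. Writing $w=\alpha v_1+w'$ with $w'_i=0$ shows that

$$
\frac{3T}{8D}\le\max_\alpha\{2\alpha-\gamma^2\xi_i\alpha^2\}+\max_{w'_i=0}\{2v_1^Tw'-w'^TL_{\rm F}w'\}\le\frac1{\gamma^2\xi_i}+C .
$$

The second maximum is finite because a grounded Laplacian is positive definite. So (8) holds with $M=(1+o(1))\,27DT/(8\gamma^2)$.

By (8), $v_2^TH(\sigma)v_2\ge1/(\lambda+M\sigma^2)$. Take $\sigma=\sqrt{\lambda/(3M)}$, which is at least $\sigma_0$ under either hypothesis on $T$. Then (7) yields $J\ge\frac98(3M\lambda^3)^{-1/2}$, which proves both claims. ∎

### B. Optimal Tuning of iDroop

**Inverter Dynamics 1 (iDroop [1]).** *For $\nu,\delta>0$, the representative controller is $\hat c_{\rm o}(s)=-(\nu s+\delta r_{\rm r}^{-1})/(s+\delta)$, where $r_{\rm r}^{-1}=\sum_ir_{{\rm r},i}^{-1}$.*

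Every such design is passive. Let $J^\star_{\rm iDroop}(T)$ be the infimum of $J$ over the tunings with $T_{\rm r}\le T$.

**Theorem 3 (Best iDroop tuning).** *Let Assumption 1 hold. As $T\to\infty$,*

$$
J^\star_{\rm iDroop}(T)\sim(2D\lambda^3T)^{-1/2}.
$$

*This value is attained asymptotically with $\delta\sim\sqrt{\lambda/(2DT)}$ and $\nu=r_{\rm r}^{-1}+\lambda/\delta$. For large $T$, this tuning is Nadir-free and has $T_{\rm d}\sim2T$.*

*Proof.* Put $\nu':=\nu-r_{\rm r}^{-1}$, $M:=\nu'/\delta$, and $z_0:=\hat g_{\rm o}^{-1}+r_{\rm r}^{-1}$. Then $z=z_0+\nu's/(s+\delta)$.

We begin with the stated tuning, $\nu'=\lambda/\delta$ with $\delta\to0$. For $p=j\eta$,

$$
\lambda h_k(\delta p)=\Big[\rho_k+\frac{p^2}{p+1}+\frac{\delta pz_0(\delta p)}\lambda\Big]^{-1}\to\frac{p+1}{p^2+\rho_kp+\rho_k}.
$$

The imaginary part of the bracket has modulus at least $|\eta|^3/(1+\eta^2)$. For $|\eta|\le1/2$ and small $\delta$, the bracket has modulus at least $1/2$. Dominated convergence therefore applies. The limit has squared norm $(1+\rho_k)/(2\rho_k^2)\le1$, with equality at $k=2$. Hence $J\sim\delta/\lambda^2$.

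The numerator of $z$ is cubic. Its zeros are located by three limits, each locally uniform away from the origin:

$$
z(Dp/M)\to D(1+p),\qquad \frac{(1+\tau s)z(s)}{\nu'}\to1+\tau s,\qquad \frac{z(\nu'p/m)}{\nu'}\to1+p .
$$

Here $\tau$ is the common turbine time constant. By Hurwitz's theorem and conjugate symmetry, the zeros are real and simple, with $s_1\sim-D/M$, $s_2\to-1/\tau$, and $s_3\sim-\nu'/m$.

We have $e(t)=\sum_la_l\mathrm e^{s_lt}$, where $a_l=-D/(s_lz'(s_l))$ and $\sum_la_l=1$. The first and third limits give $a_1\to1$ and $a_3\to0$, so $a_2\to0$. Thus $e(t)=(1+o(1))\mathrm e^{s_1t}$ uniformly in $t\ge0$. Under Assumption 1, every unit step produces the same $\bar\omega$, so the design is Nadir-free. Moreover, $T_{\rm d}\sim2T_{\rm r}\sim\lambda/(D\delta^2)$. This proves the upper bound.

For the converse, consider any sequence of tunings with $J\to0$. By (7) at $\sigma=1$, $z(1)\to\infty$, so $\nu'\to\infty$ and $M\to\infty$. At $\sigma=D/M$ we have $z(\sigma)\to2D$ and $\sigma\hat e(\sigma)\to1/2$. Hence (7) gives $T_{\rm r}\ge(1-o(1))M/(2D)$.

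Let $\Omega:=\sqrt{\lambda/M}$. Along any subsequence on which $\delta/\Omega\to\zeta\in[0,\infty]$,

$$
\lambda h_2(\Omega p)\to\frac{p+\zeta}{\zeta p^2+p+\zeta}
$$

almost everywhere on the axis. For $0<\zeta<\infty$, the limit has squared norm $(\zeta+1/\zeta)/2\ge1$. For $\zeta=0$ and $\zeta=\infty$, the limits are $1$ and $1/(1+p^2)$, which are not square integrable. Fatou's lemma gives $J\ge(1-o(1))\Omega/\lambda^2$. Therefore $J^2T_{\rm r}\ge(1-o(1))/(2D\lambda^3)$. ∎

By Theorems 2 and 3, no proportional plug-and-play controller, of any order, improves on iDroop by more than a factor of two asymptotically.

### C. Passive Designs

For passive designs the constant can be found exactly. We use the standard identities

$$
\|G\|_2^2=\frac2\pi\int_0^\infty(\operatorname{Im}G)^2d\eta,\qquad
G(\sigma)=\frac2\pi\int_0^\infty\frac{\sigma\operatorname{Re}G}{\sigma^2+\eta^2}d\eta=-\frac2\pi\int_0^\infty\frac{\eta\operatorname{Im}G}{\sigma^2+\eta^2}d\eta. \tag{9}
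$$

They hold for $\sigma>0$ and stable, strictly proper, real rational $G$, with the integrands evaluated at $j\eta$.

**Theorem 4 (Best passive design).** *Let Assumption 1 hold. Every passive design with $T_{\rm r}\le T$ satisfies*

$$
J\ge\sqrt{\frac{32}{125\,D\lambda^3T}}\left(1-\sqrt{\frac{10D}{\lambda T}}\right).
$$

*As $T\to\infty$, the infimum of $J$ over these designs is asymptotic to the right side.*

*Proof.* *1) Lower bound:* We may assume that $\epsilon:=\sqrt{10D/(\lambda T)}<1$. Set $\Omega_0:=8/(3\pi T)$, $\Omega_1:=\Omega_0/\epsilon$, and $\sigma:=\sqrt{\Omega_0\Omega_1}$. For every $\Omega>0$,

$$
\min\{1,\Omega^2/\eta^2\}\le\frac{\sigma^2+\Omega^2}{\sigma^2+\eta^2}. \tag{10}
$$

Let $R:=\operatorname{Re}(D/z)\ge0$ and $\chi:=\min\{1,\eta^2/\Omega_0^2\}$. Using (9), the inequality $(1-R)^2\ge2\chi(1-R)-\chi^2$, and (10), we get

$$
T\ge\frac2\pi\int_0^\infty\frac{(1-R)^2}{\eta^2}d\eta\ge\frac{16}{3\pi\Omega_0}-2\,\frac{\sigma^2+\Omega_0^2}{\Omega_0^2}\,\hat y(\sigma).
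$$

Equivalently, $\lambda\hat y(\sigma)/D\ge5/(\epsilon+\epsilon^2)$.

Now let $W:=\lambda h_2$. Then $W(0)=1$ and $1-W=1/(1+\lambda\hat y/D)$. Passivity gives $v:=-\operatorname{Im}W\ge0$ for $\eta>0$. By (9) and (10),

$$
\frac2\pi\int_{\Omega_1}^\infty\frac v\eta\Big(1-\frac{\Omega_1^2}{\eta^2}\Big)d\eta\ge1-\frac{\sigma^2+\Omega_1^2}{\sigma^2}\big(1-W(\sigma)\big)\ge\frac{4-\epsilon}{5+\epsilon+\epsilon^2}\ge\frac45\Big(1-\frac\epsilon2\Big).
$$

By Cauchy–Schwarz, the square of the left side is at most $16\|W\|_2^2/(15\pi\Omega_1)$. Hence $\lambda^2J\ge(3\pi/5)\Omega_1(1-\epsilon)$, which is the stated bound.

*2) A rational profile:* For the construction, take

$$
R(u):=\frac{\varepsilon}{1+u^4}+(1-\varepsilon)\sum_{l=1}^K\frac{(2l-1)/K^2}{1+(Ku/l)^{2r}},\qquad 0<\varepsilon<1,
$$

with integers $K\ge1$ and $r\ge2$. This function is even, positive, and decreasing for $u>0$. It satisfies $R(0)=1$ and decays exactly as $u^{-4}$.

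Let $I_0,I_1,I_2,I_3$ be the integrals over $(0,\infty)$ of $R$, $u^2R$, $R^2$, and $(1-R)^2/u^2$. Let $\varepsilon\to0$, then $r\to\infty$, then $K\to\infty$. By dominated convergence, the integrals tend to those of $(1-u^2)_+$, namely $2/3$, $2/15$, $8/15$, and $4/3$. We may therefore fix $R$ with $I_1I_2^2I_3/I_0^4$ arbitrarily close to $32/125$.

*3) Two filters:* Put $U:=\sqrt{I_0/I_1}$. Partial fractions give stable, strictly proper, real rational $\Phi$ and $W_0$ with

$$
\operatorname{Re}\Phi(j\eta)=R(2I_0\eta/\pi),\qquad -\operatorname{Im}W_0(j\eta)=\frac{\pi R(1/(U\eta))}{2UI_0\eta}.
$$

Thus $\Phi(0)=1$. By (9), $s\Phi\to1$ at infinity, $W_0=1-s^2+O(s^3)$ at the origin, and

$$
\|(1-\Phi)/s\|_2^2=\frac{4I_0I_3}{\pi^2},\qquad \|W_0\|_2^2=\frac{\pi I_2}{2UI_0^2}.
$$

Since $R$ decreases and $\mathrm{pv}\!\int_0^\infty du/(1-u^2)=0$, the boundary form of (9) gives

$$
\operatorname{Re}W_0(j\eta)=\frac1{I_0}\int_0^\infty\frac{R(u)-R(1/(U\eta))}{1-(U\eta u)^2}\,du\ge0 .
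$$

Define $\Psi:=sW_0/(1-W_0)-1/s$. It is obtained from the positive real function $sW_0$ by twice taking the reciprocal and removing the pole at the origin. Both operations preserve positive realness. Also, $\Psi$ is proper and has no imaginary poles. Its real part $-\eta\operatorname{Im}W_0/|1-W_0|^2$ is positive and has positive limits at $0$ and $\infty$. Hence $\Psi$ is stable and $\operatorname{Re}\Psi\ge c>0$.

*4) The design:* For large $\vartheta$, set $\Omega:=\sqrt{\lambda/(D\vartheta)}$, $\iota:=D\Omega\Psi(0)/\lambda$, and

$$
Y(s):=\frac{1-\iota}D\Phi(\vartheta s)+\frac\Omega\lambda\Psi(s/\Omega),\qquad z:=ms+1/Y .
$$

Then $Y(0)=1/D$, and $c\Omega\le\operatorname{Re}Y\le|Y|\le C$ in the closed right half-plane. So $\hat c_{\rm o}=\hat g_{\rm o}^{-1}-z$ is stable and proper, and it defines a passive design.

We have $\hat e=(1-DY)/s+DmY/z$. On the axis, $|Y/z|^2\le(C/\Omega)\operatorname{Re}(1/z)$, and $\int_{\mathbb R}\operatorname{Re}(1/z)\,d\eta=\pi/m$. The second term of $\hat e$ thus has squared norm $O(\sqrt\vartheta)$. It follows that $T_{\rm r}\sim4I_0I_3\vartheta/\pi^2$.

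For $p=j\eta\ne0$, the function $\tilde Y(p):=\lambda Y(\Omega p)/\Omega$ tends to $1/p+\Psi(p)$. It satisfies $\operatorname{Re}\tilde Y\ge c$ and $|\tilde Y|\le C(1+1/|\eta|)$. Hence

$$
\lambda h_k(\Omega p)=\Big[\rho_k+\frac{m\Omega^2p^2}\lambda+\frac p{\tilde Y}\Big]^{-1}\to\frac{W_0}{1+(\rho_k-1)W_0}.
$$

The bracket has modulus at least $1/2$ on a fixed neighborhood of $\eta=0$. Outside it, the imaginary part has modulus at least $c|\eta|$. Dominated convergence and $\operatorname{Re}W_0\ge0$ give $J\sim\Omega\|W_0\|_2^2/\lambda^2$. Therefore $D\lambda^3T_{\rm r}J^2\to I_1I_2^2I_3/I_0^4$, as required. ∎

## V. Shelving Droop Control

We now give up condition (2) and attain the bound of Theorem 1. The proof of Lemma 3 indicates the required shape. The sensitivity should have modulus about $\mathrm e^{-N}$ on one band and about one elsewhere. We realize this shape with $N$ shelving filters, and add one real pole to prevent overshoot.

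### A. The Shelving Filter

Fix an integer $r\ge1$ and a number $a>0$. Let $B_r$ be the Butterworth polynomial, the monic Hurwitz polynomial with $|B_r(j\eta)|^2=1+\eta^{2r}$. Its roots lie on the unit circle, and its coefficients of $s$ and $s^{r-1}$ equal $c_r:=1/\sin(\pi/2r)$. Define

$$
Q(s):=\mathrm e\,B_r(\mathrm e^{-1/r}s)/B_r(s).
$$

Then $1\le|Q|\le\mathrm e$ in the closed right half-plane. Moreover, $Q=\mathrm e(1-\mu s+O(s^2))$ at the origin and $Q=1+\varkappa/s+O(s^{-2})$ at infinity, where $\mu=c_r(1-\mathrm e^{-1/r})$ and $\varkappa=c_r(\mathrm e^{1/r}-1)$. In particular,

$$
\varkappa\mu=\frac{4\sinh^2(1/2r)}{\sin^2(\pi/2r)}\to\frac4{\pi^2}\qquad(r\to\infty). \tag{11}
$$

For an integer $N>a$ and $\Lambda\in[N,2N]$, put

$$
S_N:=\frac{s(s+a)}{(s+\Lambda)^2}\,Q(s/N)^{-N},\quad W_N:=1-S_N,\quad K:=\frac{\Lambda^2\mathrm e^N}a,\quad \hat y_N:=\frac{W_N}{KS_N}.
$$

The limits below are taken as $N\to\infty$ and are uniform in $\Lambda$.

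**Lemma 4 (Frequency response).** *In the closed right half-plane, $W_N\ne0$, $\operatorname{Re}W_N\ge0$, $|W_N|\le2$, and $|sW_N|\le CN^2$. Furthermore,*

$$
\|W_N\|_2^2\le b_N:=\lim_{s\to\infty}sW_N=\varkappa N^2+2\Lambda-a .
$$

*Proof.* The function $S_N$ is the product of $s/(s+\Lambda)$, $(s+a)/(s+\Lambda)$, and $N$ copies of $1/Q(s/N)$. Each factor $\Sigma$ satisfies $|\Sigma|\le1$, strictly for the first, and $|s(1-\Sigma)|\le CN$. The pointwise claims follow, using $|1-\prod\Sigma|\le\sum|1-\Sigma|$. Finally, $|S_N|\le1$ means that $|W_N|^2\le2\operatorname{Re}W_N$, and $\int_{\mathbb R}\operatorname{Re}W_N\,d\eta=\pi b_N$. ∎

**Lemma 5 (Step response).** *Uniformly in $t\ge0$,*

$$
1-y_N(t)=\min\{1,\mathrm e^{-a(t-\mu)}\}+o(1)\,\mathrm e^{-at}. \tag{12}
$$

*Proof.* Let $A_N(s):=(Q(s/N)/\mathrm e)^N$, which tends to $\mathrm e^{-\mu s}$. Then, pointwise,

$$
G_N:=\hat y_N+\frac1K=\frac{(1+s/\Lambda)^2A_N}{s(1+s/a)}\to G:=\frac{\mathrm e^{-\mu s}}{s(1+s/a)}.
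$$

Choose $C_0\ge2$ such that $|Q(s)|\le\sqrt{\mathrm e}$ for $|s|\ge C_0$. Let $\mathcal C$ be the boundary of $\{\operatorname{Re}s\le-2a,\ |s|\le C_0N\}$. For large $N$, it encloses all poles of $A_N$. By the residue theorem,

$$
y_N(t)=1-(1-a/\Lambda)^2A_N(-a)\mathrm e^{-at}+\frac1{2\pi j}\oint_{\mathcal C}G_N\mathrm e^{st}ds .
$$

On the arc, $|A_N|\le\mathrm e^{-N/2}$, so the arc contributes $o(1)\mathrm e^{-2at}$. On the vertical segment, $|Q(s/N)|\le\mathrm e+C/N$, because $Q$ is Lipschitz in a strip about the imaginary axis. Thus $|A_N|\le C$ and $|G_N|\le C/|s|^2$ there. Dominated convergence gives, uniformly in $t$,

$$
y_N(t)=1-\mathrm e^{-a(t-\mu)}+\frac1{2\pi j}\int_{\operatorname{Re}s=-2a}G\,\mathrm e^{st}ds+o(1)\mathrm e^{-at}.
$$

Shifting the inversion line past $0$ and $-a$ identifies the first three terms with the inverse transform of $G$. That transform is $(1-\mathrm e^{-a(t-\mu)})_+$. ∎

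### B. The Controller

Set $\vartheta:=DK/\lambda$, $W(s):=W_N(\vartheta s)$, and $\epsilon:=mb_N/(\lambda\vartheta)$. Define

$$
x(s):=\frac{W}{\lambda(1-W)(1+\epsilon s)}=\frac{\vartheta\,\hat y_N(\vartheta s)}{D(1+\epsilon s)},\qquad \kappa(s):=\frac s{(1+\vartheta s/(2a))^2}. \tag{13}
$$

The function $x$ is the intended response of the system frequency. The lag $\epsilon$ accounts for the physical inertia, and $\kappa$ corrects for heterogeneity.

**Inverter Dynamics 2 (Shelving Droop Control).** *With $\phi$ from (5), let $\hat c_i:=\hat g_i^{-1}-z_i$, where*

$$
z_i:=\frac{f_i/x-(Df_i-D_i)\kappa}{s(1+\phi_i\kappa)}. \tag{14}
$$

The parameters depend on the network, but each inverter measures only its own frequency.

### C. Synchronization Cost, Nadir, and Energy

**Theorem 5 (Sharp law).** *For every network of Section II, without Assumption 1,*

$$
J^\star(T)\sim\frac4{\pi^2}\,\frac{\ln^2T}{\lambda^2T}\qquad(T\to\infty).
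$$

*For each $\varepsilon>0$ and all large $T$, some design (14) has cost at most $1+\varepsilon$ times the right side, is Nadir-free, and has $T_{\rm r},T_{\rm d}\le T$. Its controllers are stable and have order $O_\varepsilon(\ln T)$.*

*Proof.* Theorem 1 gives the lower bound. We analyze (14) for large $N$.

*1) Controllers:* By Lemma 4, $sx$ has no zeros or poles in the closed right half-plane. It equals $1/D$ at the origin, and $1/(sx)=ms+O(1)$ at infinity. Also $|\kappa|\le a/\vartheta\to0$ in that half-plane. Hence $z_i$ has no poles there, $z_i(0)=D_i$, and $z_i=m_is+O(1)$ at infinity. So $\hat c_i$ is stable and proper, has the required dc gain, and has order at most $rN+C$.

*2) Closed loop:* Let $w:=v_1+\kappa F^{1/2}\phi$ and $V:=[v_2\ \cdots\ v_n]$. Equations (5) and (14) give $(\Xi+L_{\rm F})w=v_1/x$ and $w^Tv_1=1$. Congruence by $[w\ V]$ therefore makes $\Xi+L_{\rm F}$ block diagonal, and

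$$
H=x\,ww^T+V\big(I+H_\perp V^T\Delta V\big)^{-1}H_\perp V^T. \tag{15}
$$

Here $H_\perp:=\operatorname{diag}(h_2,\dots,h_n)$ and $\Delta:=\Xi-I/x$, with

$$
h_k:=\frac x{1+\lambda_kx}=\frac{W/\lambda}{1+\epsilon s+(\rho_k-1)W-\epsilon sW},\qquad
\Delta_{ii}=-\kappa\,\frac{\phi_i/x+D-D_i/f_i}{1+\phi_i\kappa}.
$$

In the closed right half-plane, Lemma 4 gives $|\epsilon sW|\le CN^4/\vartheta^2\to0$. The denominator of $h_k$ thus has real part at least $1-o(1)$. Hence $h_k$ is stable and

$$
|h_k|\le(1+o(1))|W|/\lambda. \tag{16}
$$

Both $h_k$ and $h_k/x=1-\lambda_kh_k$ are uniformly bounded. Therefore $\|H_\perp\|\,\|\Delta\|=O(1/\vartheta)$ throughout the half-plane. By (15), $sH$ is stable, so (14) is a design.

*3) Nadir and response time:* By (15), a unit step at bus $i$ produces $\hat{\bar\omega}=x(1+\phi_i\kappa)$. Omit the factor $1/(1+\epsilon s)$ for the moment, and measure time in units of $\vartheta$. Then $D\bar\omega$ becomes

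$$
y_N+(\phi_i/\vartheta)\,k*y_N,\qquad \hat k:=s/(1+s/(2a))^2 .
$$

Since $k*1=4a^2t\mathrm e^{-2at}$ and $|1-y_N|\le C\mathrm e^{-at}$, we have $|k*y_N|\le C\mathrm e^{-at}$. So this response also satisfies (12). The minimum in (12) lies between $\mathrm e^{-at}$ and $1$, and the response therefore takes values in $[-o(1),1]$.

The omitted factor is convolution with a probability density of mean $\epsilon$, which preserves this range. Thus the design is Nadir-free. As $\hat y=Dx$, integrating (12) gives

$$
T_{\rm d}=(\mu+1/a+o(1))\vartheta,\qquad T_{\rm r}\le(1+o(1))T_{\rm d}. \tag{17}
$$

*4) Cost:* We have $Pw=\kappa F^{1/2}\phi$ and

$$
D\|\kappa x\|_2\le\|\kappa/s\|_2+(a/\vartheta)\|\hat e\|_2=O(\vartheta^{-1/2}).
$$

So the first term of (15) contributes $O(\vartheta^{-1/2})$ to $\|PHu\|_2$ for a unit vector $u$. By (16) and Lemma 4, the second contributes at most $(1+o(1))\sqrt{b_N/\vartheta}/\lambda$. Consequently,

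$$
J\le(1+o(1))\frac{\varkappa N^2}{\lambda^2\vartheta}.
$$

*5) Choice of parameters:* The intervals $[N^2\mathrm e^N,4N^2\mathrm e^N]$ overlap for consecutive $N\ge5$. Hence every large $\vartheta$ arises from some pair $(N,\Lambda)$, and $N\sim\ln\vartheta$. Choose $\vartheta=T/(\mu+2/a)$. For large $T$, (17) gives $T_{\rm r},T_{\rm d}\le T$, and

$$
J\le\big(\varkappa(\mu+2/a)+o(1)\big)\frac{\ln^2T}{\lambda^2T}.
$$

By (11), taking $r$ large and then $a$ large completes the proof. ∎

The same law determines the energy that the inverters must hold in reserve.

**Corollary 1 (Energy price).** *As $E\to\infty$, the infimum of $J$ over Nadir-free designs with $E_{\rm r}\le E$ is asymptotic to*

$$
\frac{4(1-\mathrm{ES})}{\pi^2\lambda^2}\,\frac{\ln^2E}E .
$$

*If the designs must also be plug-and-play, then $J\ge cE^{-1/2}$ for large $E$. Under Assumption 1, iDroop attains this order.*

*Proof.* By Lemma 1, the constraint is $T_{\rm d}\le(E-E_0)/(1-\mathrm{ES})$. Theorems 1 and 5 give the first claim. Theorem 2 and $T_{\rm r}\le2T_{\rm d}$ give the second. Theorem 3 gives the third. ∎

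**Remark 2 (Required knowledge of the network).** Under Assumption 1, $\phi=0$ and $\Delta=0$, and (16) holds uniformly for $\rho_k\ge1$. The same controller then keeps its guarantees on every network whose algebraic connectivity is at least $\lambda$. A known lower bound on connectivity is thus enough to pass from the rate $T^{-1/2}$ to the rate $\ln^2T/T$.

## VI. Numerical Illustration

The second bound in Theorem 2 is not asymptotic and can be evaluated directly. Under Assumption 1, the Nadir tuning of [1, Thm. 9] has $J=1/(2\lambda D)$ and $T_{\rm r}=m/(2D)$. A proportional plug-and-play design that lowers this cost by a factor $A>4$ must have

$$
T_{\rm r}\ge A^2D/(2\lambda).
$$

The representative parameters in [1, Table I] give $D/m\approx0.367\ \mathrm s^{-1}$, so the Nadir tuning has $T_{\rm r}\approx1.4$ s. Suppose, for illustration, that the slowest mode has natural frequency 1 Hz, so that $\lambda/m=(2\pi)^2\ \mathrm s^{-2}$. A hundredfold reduction in cost then requires a response time of at least 46 seconds. A thousandfold reduction requires at least 77 minutes.

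## VII. Conclusions

In the linearized model, every local rational controller pays for a vanishing synchronization cost with an unbounded response time. If it eliminates the Nadir, it also pays with unbounded energy. We found the sharp asymptotic price on every heterogeneous network and showed that plug-and-play stability worsens the rate to at best $T^{-1/2}$. Under proportionality, iDroop attains that rate, and the best passive designs improve on it by the factor $(5/4)^{3/2}\approx1.40$.

The exact plug-and-play constant remains open. Under proportionality, our bounds place the optimal $D\lambda^3TJ^2$ asymptotically between $1/8$ and $32/125$. The optimal controllers use high gain and serve to establish sharpness. We have not analyzed their behavior under measurement noise, delay, saturation, or turbine deadbands.
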